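\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cov}{\operatorname{cov}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}

\title{A Short Proof of Convergence Rates for Realizations of Gaussian Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Winkle, Steinwart, and Haasdonk showed that if the posterior covariance of a Gaussian random variable in a separable Banach space decays quickly enough, then the posterior mean is close to the realization with high probability. We give a self-contained proof of their theorem in about one page. It expands only real-valued random variables, and it obtains the tail bound from a truncation and Markov's inequality. No reproducing kernel Hilbert space, vector-valued convergence theorem, or moment generating function is needed. The proof also reduces the factor $5\max\{1,\tau\}$ of the original theorem to $1+2\tau$, in which both coefficients are optimal.
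\end{abstract}

\section{Introduction}\label{sec:intro}

Kriging reconstructs a Gaussian random variable $X$ from finitely many exact linear observations by taking the conditional expectation. Its accuracy is usually measured by the posterior covariance, whose decay is known for many priors and designs, see for example \cite{pgreedy,greedy}. The covariance, however, describes the error of one linear functional at a time. The norm of the error is a supremum over all functionals in the dual unit ball, so bounding it takes a further argument.

For stationary processes observed at points, Wang, Tuo, and Wu \cite{WTW} obtained such a bound in the supremum norm. Winkle, Steinwart, and Haasdonk \cite[Theorem 3.1]{WSH} proved one for every separable Banach space and all continuous linear observations. Their proof is the only one of that theorem known to us. Since realizations typically lie outside the reproducing kernel Hilbert space (RKHS) of $X$, they place them in one of Karvonen's scaled RKHSs \cite{Karvonen}. They compare orthogonal projections in the two spaces and prove an interpolation estimate in the larger one. They then construct a series representation of $X$, using Parseval frames, isometries from \cite{greedy}, and vector-valued martingale convergence. Finally, they bound the scaled norm of the error with the $\chi^2$-inequality of Laurent and Massart \cite{LM}, which they extend to infinite series.

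In this paper we prove the theorem, with a smaller constant, without any of these tools. Two observations make this possible.

First, $X$ itself never has to be expanded or placed in a Hilbert space. We orthonormalize the \emph{observed values} in $L^2$ and expand a single real random variable $e'(X)$. The covariance hypothesis says that this expansion converges and bounds its tails. The resulting error bound does not depend on $e'$, so it also bounds the norm.

Second, the tail estimate is a first moment computation. The error bound is a weighted sum of squares $r^2$ of standard normal variables. We cut each square at height $2\tau$. The parts below the cut are bounded deterministically, and each part above it has mean less than $\ee^{-\tau}$. Markov's inequality then gives the result. This step does not use independence, and it has no parameter to optimize.

We keep one idea from \cite[Lemmas 5.1 and 5.3]{WSH}, where it appears in RKHS form: the two weighted sums in the statement come from a summation by parts and the Cauchy--Schwarz inequality. The truncation $x\le t+(x-t)_+$ is a classical device for dependent random variables, see Lai and Robbins \cite{LR} and Meilijson and N\'adas \cite{MN}. The exact extremal tail probabilities of nonnegative Gaussian quadratic forms with a given mean were found by Sz\'ekely and Bakirov \cite{SB}. We do not use their result, and the interest of our Lemma \ref{lem:tail} lies only in its short proof.

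Section \ref{sec:prelim} fixes the notation and lists the textbook facts we use. Section \ref{sec:results} states the theorem and two consequences, and Section \ref{sec:examples} tests their sharpness on two examples. The proofs are in Section \ref{sec:proofs}, which does not depend on the examples.

\section{Preliminaries}\label{sec:prelim}

We work on a probability space $(\Omega,\mathcal A,\mu)$. Let $E$ be a real separable Banach space, let $B_{E'}$ be the closed unit ball of its dual $E'$, and write $x_+:=\max\{x,0\}$. Applying the Hahn--Banach theorem to a dense sequence in $E$ gives a countable set $F\subset B_{E'}$ with
\begin{align}\label{eq:norming}
\|x\|_E=\sup_{e'\in F}|e'(x)| \qquad \text{for all } x\in E.
\end{align}

\subsection*{Gaussian Random Variables}

We say that $X:\Omega\to E$ is Gaussian if every $e'(X)$, $e'\in E'$, has a possibly degenerate normal distribution. Any finitely many of the $e'(X)$ are then jointly normal. In particular, if one of them is uncorrelated with finitely many others, it is independent of the $\sigma$-algebra they generate. By Fernique's theorem $\EE\|X\|_E^2<\infty$, see \cite{Bogachev}, so the Bochner integrals $\EE X$ and
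\begin{align*}
\cov(X)e':=\EE\bigl(e'(X-\EE X)\,(X-\EE X)\bigr), \qquad e'\in E',
\end{align*}
exist. The same formula defines $\cov(Y):E'\to E$ for every square integrable $Y:\Omega\to E$, and $e'(\cov(Y)e')$ is the variance of $e'(Y)$.

\subsection*{Conditional Expectation}

In step $j\ge1$ we observe a block of $d_j\ge 1$ functionals $e'_{j,1},\dots,e'_{j,d_j}\in E'$. No linear independence is assumed. For $k\ge0$ we put
\begin{align*}
\mathcal A_k:=\sigma\bigl(e'_{j,m}(X): j\le k,\ m\le d_j\bigr), \qquad X^{[k]}:=\EE(X\mid\mathcal A_k),
\end{align*}
so that $X^{[0]}=\EE X$. Continuous functionals commute with Bochner integrals, and hence $e'(X^{[k]})=\EE(e'(X)\mid\mathcal A_k)$ almost surely for each $e'\in E'$.

\section{Main Results}\label{sec:results}

Throughout, $X$ is a Gaussian random variable in $E$ and $X^{[k]}$ is defined as above.

\begin{theorem}\label{thm:main}
Let $n\ge0$, and let $(c_k)$ be a nonincreasing sequence with limit $0$ such that
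\begin{align}\label{eq:cov}
\|\cov(X)-\cov(X^{[k]})\|_{E'\to E}\le c_k \qquad\text{for all } k\ge n.
\end{align}
Let $(a_j)$ be a positive nondecreasing sequence for which
\begin{align*}
A_n:=\sum_{j>n}a_j(c_{j-1}-c_j) \qquad\text{and}\qquad D_n:=\sum_{j>n}\frac{d_j}{a_j}
\end{align*}
are finite. Then, for every $\tau>0$,
\begin{align*}
\mu\Bigl(\|X-X^{[n]}\|_E\le\sqrt{(1+2\tau)A_nD_n}\Bigr)>1-\ee^{-\tau}.
\end{align*}
\end{theorem}

The main theorem of \cite{WSH}, Theorem 3.1 there, is this statement with $5\max\{1,\tau\}$ in place of $1+2\tau$ and with the additional hypotheses $(c_j)\in\ell^1$ and $a_jc_j\to0$. The weights are positive there as well, see \cite[Lemma 5.1]{WSH}. Since $1+2\tau\le3\max\{1,\tau\}$, Theorem \ref{thm:main} contains that result in full.

The choices of weights made in \cite[Theorem 3.3 and Corollary 3.2]{WSH} give the next two bounds. The first concerns one observation per step and the second concerns polynomial decay.

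\begin{corollary}\label{cor:single}
Let $d_j=1$ for all $j$, and let $n$ and $(c_k)$ be as in Theorem \ref{thm:main}. If the sequence $(\sqrt{c_{j-1}-c_j})$ is positive, nonincreasing, and summable, then for every $\tau>0$,
\begin{align*}
\mu\Bigl(\|X-X^{[n]}\|_E\le\sqrt{1+2\tau}\sum_{j>n}\sqrt{c_{j-1}-c_j}\Bigr)>1-\ee^{-\tau}.
\end{align*}
\end{corollary}

\begin{corollary}\label{cor:poly}
Let $n\ge1$, $C,C_d>0$, $\beta\ge0$, and $\alpha>\beta+1$. If \eqref{eq:cov} holds with $c_k=C(k+1)^{-\alpha}$ and if $d_j\le C_d(j+1)^\beta$ for all $j$, then for every $\tau>0$,
\begin{align*}
\mu\biggl(\|X-X^{[n]}\|_E\le\frac{2\sqrt{(1+2\tau)\,2^\beta\alpha\, CC_d}}{\alpha-\beta-1}\;n^{\frac{\beta+1-\alpha}{2}}\biggr)>1-\ee^{-\tau}.
\end{align*}
\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{Standard Gaussian Vectors}

Neither coefficient in $1+2\tau$ can be lowered. Let $X$ be standard normal in Euclidean space $\mathbb R^d$. Observe all $d$ coordinates in the first step and the zero functional in each later step. Take $n=0$, $c_0=1$, and $c_k=0$ for $k\ge1$. For $0<\varepsilon<1$, the weights $a_1=1$ and $a_j=2^{j-1}/\varepsilon$, $j\ge2$, give $A_0=1$ and $D_0=d+\varepsilon$.

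Suppose that Theorem \ref{thm:main} holds with $u+v\tau$ in place of $1+2\tau$, where $u,v\ge0$. Letting $\varepsilon\to0$, we get
\begin{align*}
\mu\bigl(\|X\|_2^2>(u+v\tau)d\bigr)\le\ee^{-\tau} \qquad\text{for all } d\ge1,\ \tau>0.
\end{align*}
For $d=1$ we have $\ln\mu(X^2>t)\sim-t/2$ as $t\to\infty$, which forces $v\ge2$. For $d\to\infty$ the law of large numbers forces $u+v\tau\ge1$ for all $\tau>0$, that is, $u\ge1$.

\subsection{Independent Coordinates in \texorpdfstring{$\ell^1$}{l1}}

Let $(c_k)_{k\ge0}$ decrease to $0$ with $\sum_j\sqrt{c_{j-1}-c_j}<\infty$, and let $g_1,g_2,\dots$ be independent standard normal variables. Then $X:=(\sqrt{c_{j-1}-c_j}\,g_j)_{j\ge1}$ is Gaussian in $E=\ell^1$. Observe the $j$th coordinate in step $j$. The operator $\cov(X)-\cov(X^{[k]}):\ell^\infty\to\ell^1$ is diagonal, with entries $c_{j-1}-c_j$ for $j>k$ and $0$ otherwise, so its norm is $c_k$. The error
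\begin{align*}
\|X-X^{[n]}\|_{\ell^1}=\sum_{j>n}\sqrt{c_{j-1}-c_j}\,|g_j|
\end{align*}
has mean $\sqrt{2/\pi}\sum_{j>n}\sqrt{c_{j-1}-c_j}$ and variance at most $c_n$. Thus the sum in Corollary \ref{cor:single} has the right order for every admissible sequence $(c_k)$.

For $c_k=(k+1)^{-\alpha}$ with $\alpha>1$, Chebyshev's inequality gives
\begin{align*}
n^{\frac{\alpha-1}{2}}\,\|X-X^{[n]}\|_{\ell^1}\longrightarrow\frac{\sqrt{8\alpha/\pi}}{\alpha-1} \qquad\text{in probability.}
\end{align*}
The factor $\sqrt\alpha$ in Corollary \ref{cor:poly} is therefore necessary. It should also appear in \cite[Corollaries 3.2 and 3.4]{WSH}, whose proof obtains a factor $\alpha$ in the estimate of $A_n$ and omits it afterwards. This affects neither the main theorem of that paper nor the rates.

\section{Proofs of main results}\label{sec:proofs}

We prove Theorem \ref{thm:main} in two steps. We first bound the error by a real random variable $Q$ and then estimate the tail of $Q$.

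Subtracting $\EE X$ from $X$ changes neither $\mathcal A_k$, nor $X-X^{[k]}$, nor the covariances, so we assume $\EE X=0$. Let $G_k\subset L^2(\mu)$ be the span of the observations $e'_{j,m}(X)$ with $j\le k$, where $G_0=\{0\}$. Let $R_j$ be an orthonormal basis, possibly empty, of the orthogonal complement of $G_{j-1}$ in $G_j$. It has at most $d_j$ elements. Each of them is of the form $e'(X)$ and hence standard normal. We put
\begin{align*}
Q:=\sum_{j>n}\frac1{a_j}\sum_{r\in R_j}r^2,
\end{align*}
which is finite almost surely because $\EE Q\le D_n$.

\subsection*{Pathwise Estimate}

\begin{lemma}\label{lem:path}
Almost surely, $\|X-X^{[n]}\|_E^2\le A_nQ$.
\end{lemma}

\begin{proof}
Fix $e'\in B_{E'}$, and write $\xi:=e'(X)$ and $x_r:=\EE(\xi r)$. The orthogonal projection of $\xi$ onto $G_k$ is
\begin{align*}
\xi_k:=\sum_{j\le k}\sum_{r\in R_j}x_r\,r .
\end{align*}
The centered variable $\xi-\xi_k$ is uncorrelated with the observations in $G_k$, and so it is independent of $\mathcal A_k$. Hence $\xi_k=\EE(\xi\mid\mathcal A_k)=e'(X^{[k]})$. For $k\ge n$, Pythagoras' theorem and \eqref{eq:cov} give
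\begin{align*}
\EE(\xi-\xi_k)^2=\EE\xi^2-\EE\xi_k^2=e'\bigl((\cov(X)-\cov(X^{[k]}))e'\bigr)\le c_k .
\end{align*}
As $c_k\to0$, we have $\xi_k\to\xi$ in $L^2(\mu)$, and the last inequality reads
\begin{align}\label{eq:tails}
\sum_{j>k}\sum_{r\in R_j}x_r^2\le\sum_{j>k}(c_{j-1}-c_j), \qquad k\ge n.
\end{align}
Since $(a_j)$ is positive and nondecreasing, we can write $a_j=b_n+\dots+b_{j-1}$ for $j>n$, with all $b_k\ge0$. Multiplying \eqref{eq:tails} by $b_k$ and summing over $k\ge n$ yields $\sum_{j>n}a_j\sum_{r\in R_j}x_r^2\le A_n$, because all terms are nonnegative. By the Cauchy--Schwarz inequality, for every $k>n$,
\begin{align*}
(\xi_k-\xi_n)^2=\biggl(\sum_{j=n+1}^k\sum_{r\in R_j}\sqrt{a_j}\,x_r\cdot\frac{r}{\sqrt{a_j}}\biggr)^2\le A_nQ .
\end{align*}
A subsequence of $(\xi_k)$ converges to $\xi$ almost surely, so $|e'(X-X^{[n]})|^2\le A_nQ$ almost surely. Now take the supremum over the countable set $F$ in \eqref{eq:norming}.
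\end{proof}

\subsection*{Tail Estimate}

\begin{lemma}\label{lem:tail}
For every $\tau>0$ we have $\mu\bigl(Q>(1+2\tau)D_n\bigr)<\ee^{-\tau}$.
\end{lemma}

\begin{proof}
The square of a standard normal variable $r$ has density $p(u)=(2\pi u)^{-1/2}\ee^{-u/2}$ on $(0,\infty)$. Since $p(u+2\tau)<\ee^{-\tau}p(u)$, we have
\begin{align*}
\eta:=\EE(r^2-2\tau)_+=\int_0^\infty u\,p(u+2\tau)\,\mathrm du<\ee^{-\tau}\,\EE r^2=\ee^{-\tau}.
\end{align*}
Applying $r^2\le2\tau+(r^2-2\tau)_+$ to each term of $Q$ gives
\begin{align*}
Q\le2\tau D_n+Z, \qquad\text{where}\quad Z:=\sum_{j>n}\frac1{a_j}\sum_{r\in R_j}(r^2-2\tau)_+ .
\end{align*}
Here $\EE Z\le\eta D_n$ and $D_n>0$. By Markov's inequality,
\[
\mu\bigl(Q>(1+2\tau)D_n\bigr)\le\mu(Z>D_n)\le\eta<\ee^{-\tau}. \qedhere
\]
\end{proof}

\subsection*{Proof of the Theorem and the Corollaries}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:path} and \ref{lem:tail}, with probability greater than $1-\ee^{-\tau}$ we have $\|X-X^{[n]}\|_E^2\le A_nQ\le(1+2\tau)A_nD_n$.
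\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:single}]
Apply Theorem \ref{thm:main} with $a_j:=(c_{j-1}-c_j)^{-1/2}$. These weights are nondecreasing and give $A_n=D_n=\sum_{j>n}\sqrt{c_{j-1}-c_j}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Put $\delta:=(\alpha-\beta-1)/2$ and $a_j:=j^{\alpha-\delta}$. From $c_{j-1}-c_j\le\alpha Cj^{-\alpha-1}$ and $d_j\le2^\beta C_d\,j^\beta$ we obtain
\begin{align*}
a_j(c_{j-1}-c_j)\le\alpha C\,j^{-1-\delta} \qquad\text{and}\qquad \frac{d_j}{a_j}\le2^\beta C_d\,j^{-1-\delta}.
\end{align*}
Since $\sum_{j>n}j^{-1-\delta}\le n^{-\delta}/\delta$, it follows that $\sqrt{A_nD_n}\le\sqrt{2^\beta\alpha CC_d}\;n^{-\delta}/\delta$. Theorem \ref{thm:main} gives the claim.
\end{proof}

\begin{remark}
The proof of Lemma \ref{lem:path} uses normality only to identify $e'(X^{[k]})$ with $\xi_k$. The lemma therefore holds for every centered square integrable $X:\Omega\to E$, provided that $X^{[k]}$ is replaced, also in \eqref{eq:cov}, by the linear predictor $\sum_{j\le k}\sum_{r\in R_j}r\,\EE(rX)$. Taking expectations gives $\EE\|X-X^{[n]}\|_E^2\le A_nD_n$ in this generality.
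\end{remark}

\end{document}
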